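# The PHD Filter for Slow Targets in Dense Clutter: a Gamma Limit, the Lasso and a Consistent Modification

Claude

*Autonomous unpublished manuscript*

**Abstract** The probability hypothesis density (PHD) filter is intended to approximate the posterior intensity of a set of targets. We determine what it computes in the limit of dense clutter and slowly changing targets, for any number of targets in a compact space and a regular sensor which identifies their states. Over suitably long time windows the filter, and its sequential Monte Carlo (SMC) implementation with enough particles, is distributed as a gamma random measure whose mean solves a lasso problem with a fixed penalty. The convergence is uniform in the position of the window and needs no mixing of the target motion. This mean misses every non-empty configuration, although the true posterior intensity is consistent. For a Gaussian sensor in uniform clutter on a convex state space, a lone target receives mean mass one half, and two targets merge exactly when they are at most 1.52… standard deviations apart. Finally, we show that damping the update removes the error. At any clutter level with a bounded likelihood-to-clutter ratio, the damped SMC filter satisfies an explicit, time-uniform bound on its window-averaged distance from the slowly changing targets themselves.

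**AMS 2000 Subject Classification Numbers** Primary: 93E11 Secondary: 60G57; 60F05; 65C35

**Key words** filtering – sequential Monte Carlo – finite random sets – gamma process – lasso

## 1 Introduction

In multi-object filtering, an unknown and changing number of targets must be estimated from scans in which detections are unlabelled, sometimes missing, and mixed with false alarms. The optimal filter is a distribution on finite sets and can rarely be computed. The PHD filter of Mahler [11] replaces it by one measure on the single-target space. The mass of this measure is read as the number of targets, and its peaks as their positions. An SMC implementation was given in [19].

Johansen, Singh, Doucet and Vo [10] proved $\mathbb L_p$ convergence and a central limit theorem for that implementation at each fixed time (see also [6]). They left open its long-time behaviour. Caron, Del Moral, Pace and Vo [3] obtained stability and time-uniform bounds for small clutter, high detection probability and high birth rate. All of these results compare the particles with the PHD recursion, and do not say how the recursion is related to the targets. The filter is known empirically to degrade at low signal-to-noise ratio [17], where information must be accumulated over many scans, but we know of no description of what it then computes.

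This paper gives such a description, under the conditions of section 3.1: a compact state space, a regular sensor which identifies the state, slow dynamics with births possible everywhere, and no spawning. As the clutter becomes dense, the filter fluctuates as a gamma random measure around the solution of a Beurling lasso [4], with a penalty that does not vanish (theorem 1). When that solution has finite support, the exact and particle filters also agree scan by scan, on average over a window, whatever their initial conditions (theorem 2). The penalty causes undercounting and a sharp resolution limit (proposition 1). These defects belong to the approximation, since a damped update with the same cost per particle is consistent (theorem 3). Theorems 1 and 2 are joint limits in the clutter level, the speed of the targets and the number of particles. They give no rate, and do not assert time-uniform convergence for one fixed model.

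The proof passes through a measure-valued stochastic Lotka–Volterra equation, whose finite-dimensional versions are known. The closest work is that of Pillaud-Vivien, Reygner and Flammarion [14]. They found that the Itô correction in such an equation acts as a weighted lasso penalty, and proved support recovery under conditions on the design. The vanishing of the growth rates of resident species is a standard tool [9, 15], as is the convex structure of symmetric competition [5]. Product gamma laws for finitely many species appear, for example, in [2]. What is new here is the connection with the PHD filter, the uniformity in time with motion, births and resampling, and the identification of the limit on a continuum with no separation or sparsity condition. That identification adapts the Fisher information bound of Bogachev and Röckner [1], and ends with an infinitesimal form of the quasi-invariance of the gamma process [18].

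## 2 Background and Problem Formulation

### 2.1 Notation and Conventions

The state space $E\subset\mathbb R^d$ is compact, and $B(x,r)$ is an open ball in $E$. The set $\mathcal M(E)$ of finite non-negative measures carries the weak topology, in which closed sets of bounded mass are compact. We write $\beta(f)$ for an integral, $f\beta$ for the measure with density $f$ with respect to $\beta$, and $\mathbf 1$ for the unit function. A kernel $\phi$ acts on measures as $\beta\phi$ and on functions as $\phi f$. Given a window length $T$, put
$$\mathrm{Av}_n\,a_k=\frac1T\sum_{k=n}^{n+T-1}a_k .$$
Unless stated otherwise, constants $C$ depend only on $E$ and on the quantities $\psi,\kappa_0,M$ introduced below.

### 2.2 Multiple Object Filtering

The targets at time $k$ form a random finite counting measure $\mu_k$, with $m_k=\mu_k(\mathbf 1)$ points. Each target $x$ independently produces at most one detection, with sub-probability density $z\mapsto\psi_z(x)$ on a Euclidean observation space. Thus $p(x)=\int\psi_z(x)\,dz$ is the detection probability. The scan $Z_k$ consists of these detections and independent Poisson clutter of intensity
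$$\kappa(z)=\kappa_0(z)/h ,\qquad \kappa_0>0 .$$
Small $h$ means dense clutter. We allow $\int\kappa_0=\infty$, since the sums over $Z_k$ used below have finite means.

### 2.3 The PHD Filter

Let the sub-Markov kernel $\phi$ describe survival and motion, and let $\gamma$ be the birth intensity. For a gain $\eta\in(0,1]$, define
$$G_k(x)=1-p(x)+\sum_{z\in Z_k}\frac{\psi_z(x)}{\kappa(z)+\alpha_k(\psi_z)},\qquad \tilde\alpha_k=\big(1+\eta(G_k-1)\big)\alpha_k, \tag{1}$$
$$\alpha_{k+1}=\tilde\alpha_k\phi+\gamma . \tag{2}$$
The PHD filter is the case $\eta=1$. Smaller gains are used in section 4. We write $w_k=\alpha_k(\mathbf 1)$ and $\tilde w_k=\tilde\alpha_k(\mathbf 1)$.

*2.3.1 An SMC Implementation.* The algorithm of [19, 10] keeps (1) and replaces (2) by two steps.

1. Draw $N$ independent points from $\tilde\alpha_k/\tilde w_k$, move each with a proposal kernel $q$, and give it weight $N^{-1}\tilde w_k\,d\phi/dq$.
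2. Draw $N$ independent points from a proposal $q_0$, each with weight $N^{-1}d\gamma/dq_0$.

We again call the resulting measure $\alpha_{k+1}$, and let $N=\infty$ denote the exact recursion.

Let $\mathcal F_k$ be generated by the *whole* sequence $(\mu_j)_{j\ge0}$, by $\alpha_0,\dots,\alpha_k$ and by $Z_0,\dots,Z_{k-1}$. Put $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. Given $\mathcal F_k$, the scan $Z_k$ has the law described in section 2.2. If both importance ratios are at most $M$, independence of the draws gives
$$\mathbb E[\alpha_{k+1}(f)|\mathcal F_k,Z_k]=(\tilde\alpha_k\phi+\gamma)(f),\qquad \mathrm{Var}[\alpha_{k+1}(f)|\mathcal F_k,Z_k]\le\frac{M(1+\tilde w_k)}{N}(\tilde\alpha_k\phi+\gamma)(f^2). \tag{3}$$

### 2.4 A Motivating Example

The following calculation is only heuristic. Suppose that one target stays at $x$ and that $\alpha_k=w_k\delta_x$. For small $h$, after a change of time scale, the PHD update is close to
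$$dw=w(1-w)\,dt+w\,dW .$$
The drift points to the correct mass $1$. However, $d\log w=(\tfrac12-w)\,dt+dW$, so the long-run average of $w$ is $\tfrac12$. The noise acts as a charge on each unit of mass, that is, as a lasso penalty.

## 3 Convergence Study

### 3.1 Conditions

Put $\ell_z(x)=\psi_z(x)/\kappa_0(z)$, and regard $\ell(x)$ as an element of $H=L^2(\kappa_0\,dz)$. For finite signed measures put
$$\langle\beta,\beta'\rangle=\langle\beta(\ell),\beta'(\ell)\rangle_H,\qquad \|\beta\|^2=\langle\beta,\beta\rangle ,$$
and let $s(x)=\|\delta_x\|^2$. The following conditions hold throughout, with $M\ge1$, $0<h\le M$ and $0<b\le\varepsilon\le1/3$.

- **(C1) Sensor.** We have $\ell_z(x)\le1$, $\bar p:=\sup p<1$ and $\|\delta_x-\delta_y\|\le M|x-y|$. The only signed measure with $\|\beta\|=0$ is zero.
- **(C2) Dynamics used by the filter.** For all $x\in E$ and $0<r\le1$,
$$1-\phi(x,E)\le\varepsilon,\qquad \int|x-y|\,\phi(x,dy)\le\varepsilon,\qquad \gamma(\mathbf 1)\le\varepsilon,\qquad \gamma(B(x,r))\ge br^d .$$
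- **(C3) Targets.** For all $n$ and all $j\le1/\varepsilon$, we have $\mathbb E\,m_n^3\le M$ and $\mathbb E\max_{i\le j}\|\mu_{n+i}-\mu_n\|^2\le M\varepsilon j$.
- **(C4) Implementation.** We have $w_0\le M$. The proposals are fixed in advance, and the importance ratios are at most $M$.

The targets need not follow the filter's model. Suppose that they do, starting from a Poisson configuration, and that $\mathbb E\,m_k$ is bounded. Then (C3) holds for a suitable $M$. To see this, note that the trajectories form a Poisson process. Let $\Delta\le2$ be the largest displacement of $\ell$ along a trajectory during the $j$ steps, with $\ell=0$ for an absent target. Then $\mathbb E\sum\Delta=O(\varepsilon j)$ by (C1) and (C2), and $\mathbb E(\sum\Delta)^2=(\mathbb E\sum\Delta)^2+\mathbb E\sum\Delta^2$.

By the *Gaussian sensor* we mean $\psi_z(x)=p\,\mathcal N(z;x,\sigma^2I)$, with constant $p\in(0,1)$ and $\kappa_0=p(2\pi\sigma^2)^{-d/2}$. It satisfies (C1), the function $s$ is constant, and $\langle\delta_x,\delta_y\rangle=s\,e^{-|x-y|^2/4\sigma^2}$.

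By (C1) and compactness of the set of probability measures, there is $c_0\in(0,1]$ with
$$c_0\,\beta(\mathbf 1)^2\le\|\beta\|^2\le\beta(\mathbf 1)^2,\qquad\beta\in\mathcal M(E).$$
It follows that $\|\cdot\|$ metrises the weak topology of $\mathcal M(E)$. Given $\mu\in\mathcal M(E)$, define the growth rate
$$\lambda_\beta(x)=\langle\delta_x,\mu-\beta\rangle-\tfrac12s(x).$$

**Lemma 1 (Lasso)** *For each $\mu\in\mathcal M(E)$ the problem*
$$\min_{\beta\in\mathcal M(E)}\ \|\mu-\beta\|^2+\beta(s) \tag{4}$$
*has a unique solution $\mu^\star$. It is characterised by*
$$\lambda_{\mu^\star}\le0\ \text{ on }E,\qquad \mu^\star(\lambda_{\mu^\star})=0. \tag{5}$$
*Moreover $0^\star=0$ and $\|\mu^\star-\nu^\star\|\le\|\mu-\nu\|$.*

*Proof.* The objective is continuous, coercive and strictly convex, with derivative $-2\lambda_\beta$. This gives existence, uniqueness and (5). By (5), $(\nu^\star-\mu^\star)(\lambda_{\mu^\star})\le0$. Adding the same inequality with $\mu$ and $\nu$ exchanged gives $\|\mu^\star-\nu^\star\|^2\le\langle\mu^\star-\nu^\star,\mu-\nu\rangle$. □

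### 3.2 The Gamma Limit

Let $\Gamma_\mu$ be the law of the gamma random measure with shape $2\mu^\star$ and rate $2$:
$$\int e^{-\alpha(\xi)}\,\Gamma_\mu(d\alpha)=\exp\big\{-2\mu^\star\big(\log(1+\xi/2)\big)\big\},\qquad\xi\ge0. \tag{6}$$
Its mean is $\mu^\star$, and it is continuous in $\mu$ by lemma 1. We consider a sequence of models, with $E,\psi,\kappa_0,M$ fixed, along which
$$h\to0,\qquad \frac{hT}{\log(1/b)}\to\infty,\qquad \varepsilon T\to0,\qquad Nbh\to\infty. \tag{7}$$
Thus a window is long enough to detect a target, and the scene changes little during it. An example is $b\asymp\varepsilon=h^2$, $T\asymp h^{-3/2}$, $N\ge h^{-4}$. Note that (7) implies $\varepsilon+1/N=o(h)$.

**Theorem 1 (Gamma Limit)** *Assume (C1)–(C4) and (7), and let $\eta=1$. For every bounded continuous $F:\mathcal M(E)\to\mathbb R$,*
$$\sup_{n\ge0}\mathbb E\big|\mathrm{Av}_nF(\alpha_k)-\Gamma_{\mu_n}(F)\big|\to0. \tag{8}$$
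*Furthermore,*
$$\sup_{n\ge0}\mathbb E\big\|\mathrm{Av}_n\alpha_k-\mu_n^\star\big\|\to0. \tag{9}$$

*Proof.* Call a sequence of models *frozen at $\mu$* if $\alpha_0$ and the $\mu_k$ are deterministic, have uniformly bounded masses, and satisfy $\max_{k<T}\|\mu_k-\mu\|\to0$. Lemmas 5–7 below show that in this case
$$\mathrm{Av}_0\,\mathrm{Law}(\alpha_k)\to\Gamma_\mu\quad\text{weakly}. \tag{10}$$

In general, condition on $\mathcal F_n$ and restart the clock at $n$. By (C3) and lemma 3, the event
$$w_n+m_n\le R,\qquad\max_{i\le T}\|\mu_{n+i}-\mu_n\|\le(\varepsilon T)^{1/4}$$
has probability at least $1-C/R-M(\varepsilon T)^{1/2}$. Any sequence of data satisfying these bounds has a frozen subsequence, by compactness. Hence (10) and the continuity of $\Gamma_\mu$ show that $\mathbb E_n\mathrm{Av}_nF(\alpha_k)-\Gamma_{\mu_n}(F)\to0$, uniformly on this event and in $n$. Letting $R\to\infty$ gives
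$$\sup_n\mathbb E\big|\mathbb E_n\mathrm{Av}_nF(\alpha_k)-\Gamma_{\mu_n}(F)\big|\to0. \tag{11}$$

The length $T'=\lfloor(T\log(1/b)/h)^{1/2}\rfloor$ also satisfies (7), and $T/T'\to\infty$. Divide the window into blocks of length $T'$ and a negligible remainder. The block averages of $F(\alpha_k)$, minus their conditional means, are bounded martingale differences, so their average tends to zero in $\mathbb L_2$. Apply (11) to each block. By (C3) and continuity, $\mathbb E|\Gamma_{\mu_{n+i}}(F)-\Gamma_{\mu_n}(F)|\to0$ uniformly in $n$ and $i\le T$. This proves (8).

Let $\ell_1,\ell_2,\dots$ be the coordinates of $\ell$ in an orthonormal basis of $H$. The mass under $\Gamma_{\mu_n}$ has second moment at most $C(1+m_n^2)$. Together with (13) below, this extends (8) by truncation to $F(\alpha)=\alpha(\ell_i)$. Since $\sum_i\ell_i^2=s$ uniformly on $E$, by Dini's theorem, (9) follows. □

The next three lemmas hold for every gain $\eta$. Of (C3) they use only the moment bound.

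**Lemma 2 (Update)** *For an $\mathcal F_k$-measurable finite signed measure $\rho$, put*
$$D_k(\rho)=\rho(G_k-1),\qquad S_k(z)=\frac{(\mu_k-\alpha_k)(\ell_z)}{1+h\,\alpha_k(\ell_z)} .$$

*(a) We have $\mathbb E_kD_k(\rho)=h\langle\rho(\ell),S_k\rangle_H$.*

*(b) If $\rho$ is a probability, then $D_k(\rho)\ge-\bar p$, $\ \mathbb E_kD_k(\rho)\ge-hw_k$ and $\mathbb E_kD_k(\rho)^2\le Ch(1+m_k^2+w_k)$.*

*(c) If $w_k$, $m_k$ and the total variations of $\rho,\rho'$ are at most $R$, then, with constants depending on $R$,*
$$\mathbb E_kD_k(\rho)=h\langle\rho,\mu_k-\alpha_k\rangle+O(h^2),\qquad \mathbb E_k[D_k(\rho)D_k(\rho')]=h\langle\rho,\rho'\rangle+O(h^2),$$
*and $\mathbb E_k|D_k(\rho)|^3=O(h^{3/2})$.*

*Proof.* We have $D_k(\rho)=\sum_{z\in Z_k}u(z)-\int\kappa_0\,\rho(\ell_z)\,dz$, where $u(z)=h\rho(\ell_z)/(1+h\alpha_k(\ell_z))$. The intensity of $Z_k$ is $\kappa_0(z)(h^{-1}+\mu_k(\ell_z))$, which gives (a). For a probability $\rho$ it follows that $-(hw_k\wedge1)\le\mathbb E_kD_k(\rho)\le hm_k$.

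The clutter part of the sum has $j$th cumulant
$$h^{j-1}\int\kappa_0(z)\,\frac{\rho(\ell_z)^j}{(1+h\alpha_k(\ell_z))^j}\,dz,$$
whose modulus is at most $h^{j-1}|\rho|(\mathbf 1)^j$. The detections contribute an independent term bounded by $hm_k|\rho|(\mathbf 1)$. The case $j=2$ gives (b) and, by polarisation, the covariance in (c). The cases $j=2,4$ give $\mathbb E_kD_k(\rho)^4=O(h^2)$, and hence the third moment. □

**Lemma 3 (Mass)** *If $\varepsilon\le\eta h$, then $\mathbb E[(1+m_n)w_k]\le C$ for all $n,k$. If also $\eta hT\ge1$, then*
$$\mathrm{Av}_n\,\mathbb E\frac{w_k^2}{1+hw_k}\le C, \tag{12}$$
$$\mathrm{Av}_n\,\mathbb E[w_k;\,w_k>R]\le C(R^{-1}+h). \tag{13}$$

*Proof.* Use (3) and lemma 2(a) with $\rho=\alpha_k$. Since $\alpha_k(\ell_z)\le w_k$,
$$\mathbb E_kw_{k+1}-w_k\le\eta h\langle\alpha_k(\ell),S_k\rangle_H+\varepsilon\le\eta h\,\frac{w_k(m_k-c_0w_k)}{1+hw_k}+\varepsilon . \tag{14}$$
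The right side is at most
$$\eta h\Big\{C(1+m_k^2)-\frac{c_0}2\,\frac{w_k^2}{1+hw_k}\Big\}.$$
Also $w^2/(1+hw)\ge(w-1)/(1+M)$. Multiply by the $\mathcal F_0$-measurable variable $1+m_n$, take expectations and iterate to obtain the first claim. Summing over the window gives (12). Finally, $w=(w^{-1}+h)\,w^2/(1+hw)$ gives (13). □

The next lemma replaces a mixing assumption. Births keep some mass near every point, while the total mass is bounded, so no neighbourhood can sustain growth.

**Lemma 4 (Local Growth)** *Let $x\in E$ be $\mathcal F_0$-measurable, let $4\varepsilon T\le r\le1$, and put $c=br^d/2$. There are $\mathcal F_k$-measurable probabilities $\rho_k$ on $B(x,2r)$ such that $g_k=1+\eta D_k(\rho_k)$ satisfies*
$$\mathrm{Av}_n\,\mathbb E_0\log(g_k\wedge2)\le\frac{\log(1/c)+\mathbb E_0w_{n+T}}{T}+\frac{2M}{Nc}\,\mathrm{Av}_n\,\mathbb E_0(1+w_{k+1}).$$

*Proof.* Let $B=B(x,2r)$, $\varphi_{n+T}=\mathbf 1_B$ and $\varphi_k=\mathbf 1_B\,\phi\varphi_{k+1}$. Within $T$ steps, a chain with kernel $\phi$ dies with probability at most $\varepsilon T$. It travels a distance $r$ with probability at most $\varepsilon T/r$. Hence $\varphi_k\ge1/2$ on $B(x,r)$, and $\gamma(\varphi_k)\ge c$.

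Put $A_k=\alpha_k(\varphi_k)+c$. Let $\rho_k$ be the normalisation of $\varphi_k\alpha_k$, or $\delta_x$ if that measure vanishes. By (3),
$$\hat A:=\mathbb E[A_{k+1}|\mathcal F_k,Z_k]\ge g_k\,\alpha_k(\varphi_k)+2c\ge(g_k\wedge2)A_k .$$
For $a\ge c$ we have
$$\log\frac a{\hat A}\ge1-\frac{\hat A}a\ge\frac{a-\hat A}{\hat A}-\frac{(a-\hat A)^2}{c\hat A}.$$
The conditional variance of $A_{k+1}$ is at most $M(1+\tilde w_k)\hat A/N$. Therefore
$$\mathbb E[\log A_{k+1}|\mathcal F_k,Z_k]\ge\log A_k+\log(g_k\wedge2)-\frac{M(1+\tilde w_k)}{Nc}.$$
Sum over the window, using $A_n\ge c$, $\log A_{n+T}\le w_{n+T}$ and $\mathbb E_0\tilde w_k\le2\,\mathbb E_0w_{k+1}$. □

We shall combine this lemma with the elementary bound
$$\log\big((1+u)\wedge2\big)\ge u-\min\big(Cu^2,\ \tfrac12u^2+C|u|^3\big),\qquad u\ge-\bar p. \tag{15}$$

For the rest of section 3.2, $\eta=1$ and the models are frozen at $\mu$. Constants may depend on the bound on the masses. Let $\mathcal D$ be the algebra of functions
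$$F(\alpha)=\Upsilon\big(\alpha(f_0),\dots,\alpha(f_J)\big),$$
where $f_0=\mathbf 1$, the $f_j$ are Lipschitz and $\Upsilon\in C_c^\infty$. Put $\partial_fF(\alpha)=\frac d{dt}F(e^{tf}\alpha)|_{t=0}$ and $\partial_i=\partial_{\ell_i}$. Define
$$\mathcal LF=\tfrac12\sum_i\partial_i^2F+\partial_{\lambda_\alpha}F=\sum_j\Upsilon_j\,\langle f_j\alpha,\mu-\alpha\rangle+\tfrac12\sum_{j,j'}\Upsilon_{jj'}\,\langle f_j\alpha,f_{j'}\alpha\rangle, \tag{16}$$
where subscripts on $\Upsilon$ denote derivatives. The two forms agree because $\sum_i\ell_i^2=s$. A *cut-off* will mean multiplication by $\chi(\alpha(\mathbf 1)/R)$, with $\chi\in C_c^\infty$ equal to one on $[0,1]$ and $R\to\infty$.

**Lemma 5 (Limit Points)** *The laws $\mathrm{Av}_0\,\mathrm{Law}(\alpha_k)$ are tight. Every limit point $\Pi$ satisfies*

*(i) $\int\alpha(\mathbf 1)^2\,\Pi(d\alpha)<\infty$;*

*(ii) $\Pi(\mathcal LF)=0$ for all $F\in\mathcal D$;*

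*(iii) $\int\lambda_\alpha(x)\,\Pi(d\alpha)\le0$ for all $x\in E$.*

*Proof.* Tightness and (i) follow from (12), since $w^2/(1+hw)\ge(w\wedge R)^2/(1+hR)$.

For (ii), let $F$ vanish at masses above $R\ge1$. If $w_k>2R/(1-\bar p)$, then $F(\alpha_k)=F(\tilde\alpha_k)=\mathcal LF(\alpha_k)=0$. Otherwise use $\tilde\alpha_k(f_j)-\alpha_k(f_j)=D_k(f_j\alpha_k)$, Taylor's formula and lemma 2(c). In both cases, uniformly,
$$\mathbb E_kF(\tilde\alpha_k)-F(\alpha_k)=h\mathcal LF(\alpha_k)+o(h).$$

Next, uniformly in $\tilde\alpha_k$,
$$\mathbb E[F(\alpha_{k+1})|\mathcal F_k,Z_k]-F(\tilde\alpha_k)=O(\varepsilon+1/N)=o(h).$$
For $\tilde w_k\le4R$ this follows from (C2), (3) and Taylor's formula. For $\tilde w_k>4R$, Chebyshev's inequality and (3) bound the conditional probability of $w_{k+1}\le R$ by $C/N$. Summing over $k<T$ and dividing by $hT\to\infty$ proves (ii).

For (iii), fix $x$, $r$ and $R$, and take $\rho_k$ from lemma 4. Since $\|\rho_k-\delta_x\|\le2Mr$, (15) and lemma 2(b, c) give, uniformly,
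$$h^{-1}\mathbb E_k\log(g_k\wedge2)\ge\lambda_{\alpha_k}(x)-C(1+w_k)\big(r+\mathbf 1_{\{w_k>R\}}\big)-o(1).$$
By lemmas 3 and 4 and (7), the averaged expectation of the left side has upper limit at most zero. Pass to the limit using the uniform integrability (13). Then let $R\to\infty$ and $r\to0$. □

Every $\delta_x$ spans an invariant ray for $\mathcal L$, so (ii) is far from determining $\Pi$. It is (iii) that selects the limit.

**Lemma 6 (Mean)** *If $\Pi$ satisfies (i)–(iii), its mean is $\mu^\star$. Moreover, there are a stationary adapted process $(\alpha_t)_{t\ge0}$ with marginal $\Pi$, and a cylindrical Brownian motion $W$ on $H$, such that for each $t$, almost surely,*
$$\alpha_t=e^{\langle\ell,V_t\rangle_H}\alpha_0,\qquad V_t=W_t+\int_0^tU_u\,du,\qquad U_t=(\mu^\star-\alpha_t)(\ell). \tag{17}$$
*Finally, $\mathbb E\|U_0\|_H^2=\mu^\star(s)/2$.*

Here $\langle\ell(x),V_t\rangle_H$ means $\sum_i\ell_i(x)V^i_t$, which converges almost surely for each $x$ and $t$.

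*Proof. Step 1: a stationary process.* Echeverría's theorem [8, Theorem 4.9.17] concerns an operator on $C_0$ of a locally compact separable space which satisfies the positive maximum principle and whose domain is a dense algebra. It states that any probability annihilating the range is the marginal of a stationary solution of the martingale problem. The first form in (16) gives the maximum principle, so the theorem applies to $\Pi$.

Cut-offs of $\alpha(f)$ satisfy $|\mathcal LF|\le C(1+\alpha(\mathbf 1)^2)$, uniformly in $R$. Hence, by (i),
$$\alpha_t(f)-\int_0^t\langle f\alpha_u,\mu-\alpha_u\rangle\,du$$
is a martingale for Lipschitz $f$. Since (16) is a diffusion operator, these martingales have continuous versions, with covariations $\int_0^t\langle f\alpha_u,f'\alpha_u\rangle\,du$. A continuous square-integrable Hilbert-valued martingale with covariation $\int\Sigma\Sigma^*du$ can be written as $\int\Sigma\,dW$ on an extended probability space [7, Theorem 8.2]. Applying this to a suitably scaled dense sequence of functions $f$ gives
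$$d\alpha_t(f)=\big\langle\alpha_t(f\ell),\,(\mu-\alpha_t)(\ell)\,dt+dW_t\big\rangle_H. \tag{18}$$
By bounded convergence, (18) extends to bounded Borel $f$, up to modification.

Let $O\subset B(x,r)$ be Borel. Let $\ell_t^O$ be the mean of $\ell$ under $\alpha_t$ conditioned on $O$, or $\ell(x)$ if $\alpha_t(O)=0$. Then $\|\ell^O_t-\ell(x)\|_H\le Mr$. Equation (18) is linear in $\alpha_t(O)$, so $\alpha_t(O)=\alpha_0(O)\,\mathcal E^O_t$, where
$$\log\mathcal E_t^O=\int_0^t\Big(\langle\ell^O_u,(\mu-\alpha_u)(\ell)\rangle_H-\tfrac12\|\ell^O_u\|_H^2\Big)du+\int_0^t\langle\ell^O_u,dW_u\rangle_H. \tag{19}$$

*Step 2: the mean.* By the ergodic theorem, $\bar\alpha=\lim t^{-1}\int_0^t\alpha_u\,du$ exists almost surely, and $\mathbb E\bar\alpha=\mathbb E\alpha_0$. Take $O=B(x,r)$. If $\alpha_0(O)=0$, then $\bar\alpha(O)=0$. On $\{\alpha_0(O)>0\}$, stationarity gives $t^{-1}\log\mathcal E^O_t\to0$ in probability. The stochastic integral in (19) is $o(t)$, so
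$$|\lambda_{\bar\alpha}(x)|\le Cr(1+\bar\alpha(\mathbf 1))\quad\text{almost surely on }\{\bar\alpha(O)>0\}.$$
Using a countable base of balls, we find that $\lambda_{\bar\alpha}$ vanishes on the support of $\bar\alpha$. With (5), this yields
$$\|\bar\alpha-\mu^\star\|^2=(\mu^\star-\bar\alpha)(\lambda_{\bar\alpha}-\lambda_{\mu^\star})=\mu^\star(\lambda_{\bar\alpha})+\bar\alpha(\lambda_{\mu^\star})\le\mu^\star(\lambda_{\bar\alpha}).$$
As $\lambda_\beta$ is affine in $\beta$, the right side has non-positive expectation by (iii). Thus $\bar\alpha=\mu^\star$ almost surely, and $\mathbb E\alpha_0=\mu^\star$. In particular, almost surely $\lambda_{\mu^\star}=0$ holds $\alpha_0$-almost everywhere.

*Step 3: the representation.* Let $\mathcal E_t(y)$ be defined by (19) with $\ell(y)$ in place of $\ell^O_u$. Stop both exponentials when the mass reaches $R$. Their coefficients are then bounded, so for $y\in O\subset B(x,r)$ they differ by at most $C_{t,R}\,r$ in $\mathbb L_1$, conditionally on $\alpha_0$. Sum over a partition of $E$ against a continuous test function, let the mesh tend to zero, and let $R\to\infty$. This gives $\alpha_t=\mathcal E_t\alpha_0$. Since $\lambda_{\alpha_u}=\lambda_{\mu^\star}+\langle\ell,U_u\rangle_H$, we obtain (17).

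Finally, take expectations in (18) with $f=\mathbf 1$. Using (5) and $\mathbb E\alpha_0=\mu^\star$,
$$0=\mathbb E\langle\alpha_0,\mu-\alpha_0\rangle=\tfrac12\mu^\star(s)-\mathbb E\|U_0\|_H^2.\qquad\square$$

**Lemma 7 (Law)** *If $\Pi$ satisfies (i)–(iii), then $\Pi=\Gamma_\mu$.*

*Proof.* Put $I=\mathbb E\|U_0\|_H^2=\mu^\star(s)/2$. We first show that, for $F_1,\dots,F_J\in\mathcal D$,
$$\sum_{i\le J}\Pi\big(\partial_iF_i-F_i^2\big)\le I. \tag{20}$$
Let $Q=\frac12\sum_{i\le J}(\partial_iF_i-F_i^2)$, a bounded continuous function. By Girsanov's theorem, the law of $(\alpha_0,V)$ on $[0,t]$ has relative entropy at most $tI/2$ with respect to that of $(\alpha_0,W)$. Stationarity, (17) and the entropy inequality give
$$t\,\Pi(Q)\le\frac{tI}2+\log\mathbb E\exp\int_0^tQ\big(e^{\langle\ell,W_u\rangle_H}\alpha_0\big)\,du. \tag{21}$$

Let $W'$ consist of the first $J$ coordinates of $W$, and put $\beta_u=\exp(\sum_{i>J}\ell_iW^i_u)\,\alpha_0$. The process $\beta$ is independent of $W'$ and continuous in probability for total variation. By bounded convergence, it suffices to bound the last expectation with $\beta$ held constant on the intervals of a finite grid, uniformly over grids.

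Condition on $\beta$. On each interval the integrand is $P(W'_u)$, where
$$P=\tfrac12\big(\operatorname{div}X-|X|^2\big),\qquad X_i(v)=F_i\big(e^{\sum_{j\le J}v_j\ell_j}\beta\big).$$
For $g\in C_c^\infty(\mathbb R^J)$, integration by parts gives
$$\int g\,\big(\tfrac12\Delta g+Pg\big)=-\tfrac12\int|\nabla g+gX|^2\le0 .$$
Each of the corresponding Feynman–Kac operators is therefore a contraction of $L^2(\mathbb R^J)$.

Let $t\ge1$. Bound the contribution of $[0,1]$ by $e^{\|Q\|_\infty}$, and use the square-integrability of the density of $W'_1$. The expectation on $\{|W'_t|\le Rt\}$ is then at most a constant times $(Rt)^{J/2}$. On the complement it is at most $e^{t\|Q\|_\infty}\mathbb P(|W_t'|>Rt)$, which is bounded in $t$ when $R$ is large. The logarithm in (21) is thus at most $O(\log t)$. Dividing by $t\to\infty$ proves (20).

We now exploit a case of equality. Let $\xi\ge0$ be Lipschitz, let $F=e^{-\alpha(\xi)}$, and fix an index $j$ and $a\in\mathbb R$. By (i) and a cut-off, (20) applies to
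$$F_i(\alpha)=(\alpha-\mu^\star)(\ell_i)+a\,\mathbf 1_{\{i=j\}}F(\alpha).$$
As $J\to\infty$, the sum $\sum_i\mathbb E\,\alpha_0(\ell_i^2)$ tends to $2I$, and $\sum_i\mathbb E[(\alpha_0-\mu^\star)(\ell_i)^2]$ tends to $I$. Hence
$$a\,\mathbb E\big[\partial_jF(\alpha_0)-2F(\alpha_0)(\alpha_0-\mu^\star)(\ell_j)\big]\le a^2\,\Pi(F^2)$$
for every $a$, so the expectation on the left vanishes. By (C1) and the Hahn–Banach theorem, the $\ell_j$ span a dense subspace of $C(E)$. Since $\partial_fF=-\alpha(f\xi)F$, we obtain
$$\mathbb E\big[e^{-\alpha_0(\xi)}\,\alpha_0\big(f(2+\xi)\big)\big]=2\mu^\star(f)\,\mathbb E\,e^{-\alpha_0(\xi)},\qquad f\in C(E).$$
Replace $\xi$ by $t\xi$ and take $f=\xi/(2+t\xi)$. This gives
$$-\frac d{dt}\log\mathbb E\,e^{-t\alpha_0(\xi)}=2\mu^\star\Big(\frac{\xi}{2+t\xi}\Big).$$
Integration over $[0,1]$ yields (6). □

### 3.3 Forgetting and Particle Error

By (9), the window averages of the exact and particle filters approach each other uniformly in time. Under one more condition, the same is true of the filters themselves.

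**Theorem 2 (Synchronisation)** *In the setting of theorem 1, suppose that the $\mu_k$ lie in a fixed closed set of configurations $\mu$ for which $\mu^\star$ has finite support. Let $\alpha_k,\alpha_k'$ be two PHD filters, exact or particle, which use the same scans and each satisfy (C4) and (7). Then*
$$\sup_{n\ge0}\mathrm{Av}_n\,\mathbb E\|\alpha_k-\alpha'_k\|\to0 .$$

For the Gaussian sensor with $d=1$, every configuration is allowed, by proposition 1(d) below.

*Proof.* Include both filters in $\mathcal F_k$. By (13) and the conditioning argument for (11), it suffices to treat frozen models. We must show that any limit point $\Pi_2$ of $\mathrm{Av}_0\,\mathrm{Law}(\alpha_k,\alpha_k')$ is carried by the diagonal.

The covariance formula of lemma 2(c) holds, with the same proof, when its two factors belong to different filters. The proof of lemma 5(ii) therefore gives $\Pi_2(\mathcal L_2F)=0$ for the corresponding test functions of the pair, where
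$$\mathcal L_2=\tfrac12\sum_i(\partial_i+\partial_i')^2+\partial_{\lambda_\alpha}+\partial'_{\lambda_{\alpha'}} .$$

Both marginals of $\Pi_2$ equal $\Gamma_\mu$. If $\mu^\star=0$ there is nothing more to prove. Otherwise let $y_1,\dots,y_J$ be its atoms. Then $\alpha=\sum e^{u_j}\delta_{y_j}$ and $\alpha'=\sum e^{u_j'}\delta_{y_j}$, and the weights and their logarithms have all moments. The matrix $K=[\langle\delta_{y_i},\delta_{y_j}\rangle]$ is invertible by (C1).

Take $F=(u-u')^\top K^{-1}(u-u')$. The operators $\partial_i+\partial_i'$ annihilate $u-u'$, so
$$\mathcal L_2F=-2\sum_j(u_j-u_j')(e^{u_j}-e^{u_j'}).$$
Smooth compactly supported functions of $(u,u')$ are restrictions of admissible test functions. Truncation and dominated convergence therefore give $\Pi_2(\mathcal L_2F)=0$. Hence $u=u'$ almost surely. □

### 3.4 Undercounting and Resolution

**Proposition 1 (Bias)** *Let $\mu$ be a configuration of $m\ge1$ targets.*

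*(a) We have $\|\mu^\star-\mu\|\ge\frac12\min_E\sqrt s>0$.*

*(b) If $s$ is constant, then $\mu^\star(\mathbf 1)\le m-\frac12$, and $(m\delta_x)^\star=(m-\frac12)\delta_x$.*

*(c) Take the Gaussian sensor, a convex $E$, and two targets at distance $\Delta>0$. Then $\mu^\star$ is never carried by the true positions. It is a single atom if and only if $\Delta\le\Delta_0\sigma$, where $\Delta_0=1.520\ldots$ is the smaller positive root of $t^2e^{-t^2/16}=2$. That atom lies at the midpoint.*

*(d) For the Gaussian sensor with $d=1$, the support of $\mu^\star$ is finite.*

For a lone target and constant $s$, the limiting mass is thus exponential with mean $\frac12$. Rounding it gives the correct count in a fraction $e^{-1}-e^{-3}\approx0.32$ of the scans.

*Proof.* (a) At a target $x$ we have $\lambda_0(x)\ge s(x)/2>0$, so $\mu^\star\ne0$. At a point $y$ of its support, (5) gives $s(y)/2=\langle\delta_y,\mu-\mu^\star\rangle\le\sqrt{s(y)}\,\|\mu-\mu^\star\|$.

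(b) By (a) and (5),
$$s/4\le\|\mu-\mu^\star\|^2=(\mu-\mu^\star)(\lambda_{\mu^\star}+s/2)\le\big(m-\mu^\star(\mathbf 1)\big)s/2 .$$
The measure $(m-\frac12)\delta_x$ satisfies (5) for $\mu=m\delta_x$, by the Cauchy–Schwarz inequality.

(c) Divide (4) by $s$ and rescale space, so that $\langle\delta_x,\delta_y\rangle=e^{-|x-y|^2/2}$. Place the targets at $x_\pm=\pm ue_1$, where $u^2=\Delta^2/8\sigma^2$. The condition $\Delta\le\Delta_0\sigma$ becomes
$$u<1\quad\text{and}\quad4u^2e^{-u^2/2}\le1. \tag{22}$$
The candidate $(2e^{-u^2/2}-\frac12)\delta_0$ satisfies (5) provided that
$$4e^{-u^2/2}(\cosh ut-1)\le e^{t^2/2}-1\quad\text{for all }t .$$
Under (22), this holds term by term in the power series.

Conversely, let $\mu^\star=a\delta_y$. Then $y$ maximises $f(y)=\langle\delta_y,\mu\rangle$, so it lies strictly between the targets, and $a=f(y)-\frac12$. Let $t\ge u$ be its distance from the farther target, and put $v=e^{-t^2/2}$. Then $a\le v+\frac12$, while (5) at that target gives $av>\frac12$. Thus $v>\frac12$. The second derivative of $\lambda_{\mu^\star}$ along the segment is non-positive at $y$, which reads
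$$\sum_\pm|y-x_\pm|^2e^{-|y-x_\pm|^2/2}\le\tfrac12 .$$
Hence $u\le t<1$. On the segment, $f$ is then even and strictly log-concave, so $y=0$. The last display now gives (22).

If $\mu^\star=a_+\delta_{x_+}+a_-\delta_{x_-}$, both weights are positive by the preceding paragraph. The inward derivative of $\lambda_{\mu^\star}$ at $x_\pm$ has the sign of $1-a_\mp$. So (5) forces $a_\pm\ge1$, contradicting (b).

(d) The function $x\mapsto\langle\delta_x,\mu-\mu^\star\rangle$ extends analytically to $\mathbb R$ and vanishes at infinity. It therefore equals $s/2$ at only finitely many points of $E$. □

Loss of resolution also occurs without clutter. The next result lies outside (C1) and (C2), and is proved directly.

**Proposition 2 (No Clutter)** *Let two targets stay at $\pm a\in\mathbb R$, $a>0$. Suppose that both are always detected, with standard Gaussian errors and no clutter. Run the exact PHD filter with no motion, births or deaths, from a Gaussian $\alpha_0$. There is $a'<a$ such that, almost surely, for all large $k$ any two modes of $\alpha_k$ are less than $2a'$ apart. If $2a<\sqrt2$, then almost surely $\alpha_k$ is unimodal for all large $k$.*

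*Proof.* Write the detections in scan $j$ as $Y_j\pm X_j$, so that the $X_j$ are independent $\mathcal N(a,\frac12)$ variables. For some random $c_j$,
$$G_j(x)\propto e^{-(x-Y_j)^2/2}\cosh(X_jx+c_j).$$
Suppose that $(\log\alpha_k)'$ vanishes at two points at distance $2t>0$. Subtract the two equations, and use $\tanh(u+v)-\tanh(u-v)\le2\tanh v$ for $v\ge0$. This gives
$$R_k(t):=\frac1{kt}\sum_{j<k}X_j\tanh(tX_j)>1 .$$
The function $R_k$ is decreasing. Since $\mathbb E[X_j\,|\,|X_j|]=X_j\tanh(2aX_j)$, we have $\mathbb E[X_j\tanh(aX_j)]<a$. By continuity and the strong law, $\lim_kR_k(a')<1$ for some deterministic $a'<a$. Likewise $R_k(0+)\to a^2+\frac12$, which is less than one when $2a<\sqrt2$. □

## 4 A Consistent Modification

### 4.1 Formulation

The penalty in (4) comes from the variance of the update. A gain $\eta<1$ multiplies the drift by $\eta$ and the variance by $\eta^2$, which suggests taking $\eta$ small. No new code is needed: (1)–(2) is the ordinary PHD filter with detection probability $\eta p$ and birth intensity $\gamma/\eta$, whose output is multiplied by $\eta$.

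The PHD update is an EM step [16], and damped steps of this kind are familiar as predictive recursion [12] and Soft-Bayes [13]. The logarithmic potential used below comes from that literature. Lemma 4 lets it accommodate moving targets and resampling.

### 4.2 A Time-Uniform Bound

The next result does not require $h\to0$.

**Theorem 3 (Consistency)** *Assume (C1)–(C4), and choose*
$$\eta=\Big(\frac{\varepsilon\log(1/b)}{h}\Big)^{1/3},\qquad T=\lfloor\eta/\varepsilon\rfloor,\qquad \frac1{h\,b\,\eta^{2+d/2}}\le N\le\infty .$$
*There are $\eta_0>0$ and $C$, depending only on $E,\psi,\kappa_0,M$, such that whenever $\eta\le\eta_0$,*
$$\sup_{n\ge0}\mathrm{Av}_n\,\mathbb E\|\alpha_k-\mu_k\|\le C\Big(\frac{\varepsilon\log(1/b)}{h}\Big)^{1/6}.$$

*Proof.* Put $r=\sqrt\eta$ and $c=br^d/2$. We have $b\le\varepsilon\le\eta^3h\le M\eta^3$. For small $\eta_0$ it follows that
$$4\varepsilon T\le r\le1,\qquad \eta hT\ge\frac{\log(1/b)}{2\eta},\qquad \log(1/c)\le C\log(1/b). \tag{23}$$

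Define
$$\mathcal R_k=\langle(\mu_k-\alpha_k)(\ell),S_k\rangle_H=\int\kappa_0(z)\frac{(\mu_k-\alpha_k)(\ell_z)^2}{1+h\alpha_k(\ell_z)}\,dz .$$
This is integrable, being at most $2m_k^2+2w_k/h$. It dominates both $\|S_k\|_H^2$ and $\|\mu_k-\alpha_k\|^2/(1+hw_k)$.

Apply lemma 4 at each of the $m_n$ targets present at time $n$, and let $\nu_k$ be the sum of the resulting probabilities $\rho_k$. By (C1) and (C3), $\mathbb E\|\nu_k-\mu_k\|^2\le C(r^2+\varepsilon T)\le C\eta$. Young's inequality gives
$$\tfrac12\mathcal R_k\le\langle\nu_k(\ell),S_k\rangle_H-\langle\alpha_k(\ell),S_k\rangle_H+\tfrac12\|\nu_k-\mu_k\|^2. \tag{24}$$

For each $\rho_k$, lemma 2(a, b) and (15) imply
$$\eta h\langle\rho_k(\ell),S_k\rangle_H\le\mathbb E_k\log(g_k\wedge2)+C\eta^2h(1+m_k^2+w_k).$$
Sum over the targets and use lemmas 3 and 4. By (23) and the choice of $N$,
$$\mathrm{Av}_n\,\mathbb E\langle\nu_k(\ell),S_k\rangle_H\le C\Big(\frac{\log(1/c)}{\eta hT}+\frac1{\eta hNc}+\eta\Big)\le C\eta .$$
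Summing the first inequality in (14) gives
$$-\mathrm{Av}_n\,\mathbb E\langle\alpha_k(\ell),S_k\rangle_H\le\frac{\mathbb E\,w_n+\varepsilon T}{\eta hT}\le C\eta .$$

Hence $\mathrm{Av}_n\,\mathbb E\mathcal R_k\le C\eta$, by (24). The Cauchy–Schwarz inequality and lemma 3 now give
$$\mathrm{Av}_n\,\mathbb E\|\alpha_k-\mu_k\|\le\big(\mathrm{Av}_n\,\mathbb E\mathcal R_k\big)^{1/2}\big(\mathrm{Av}_n\,\mathbb E(1+hw_k)\big)^{1/2}\le C\sqrt\eta .\qquad\square$$

The two limits together separate the PHD filter from the quantity that it is meant to approximate, even when its model is correct.

**Corollary 1 (The True First Moment)** *Assume (C1)–(C4), and let $h\to0$, $\varepsilon\log(1/b)/h\to0$ and $Nbh\to\infty$. Take $T$ as in theorem 3. Then the posterior intensity $\hat\mu_k=\mathbb E[\mu_k|Z_0,\dots,Z_k]$ and the undamped PHD filter $\alpha_k$ satisfy, uniformly in $n$,*
$$\mathrm{Av}_n\,\mathbb E\|\hat\mu_k-\mu_k\|\to0,\qquad \mathrm{Av}_n\,\mathbb E\|\alpha_k-\hat\mu_k\|\ge\tfrac12\Big(\min_E\sqrt s\Big)\,\mathbb P(\mu_n\ne0)-o(1).$$

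*Proof.* Let $\beta_k$ be the exact damped filter of theorem 3, started from zero. It is a function of the scans, so Jensen's inequality gives $\mathbb E\|\hat\mu_k-\mu_k\|\le2\,\mathbb E\|\beta_k-\mu_k\|$. This proves the first claim. The window length satisfies (7). The second claim therefore follows from the first, convexity of the norm, (C3), (9) and proposition 1(a). □

## References

1. V. I. Bogachev and M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *Journal of Functional Analysis*, 133(1):168–223, 1995.
2. J. A. Capitán, A. Megías, and C. Sardón. Metriplectic Lotka–Volterra systems with noise: interactions invisible at stationarity, visible in time. arXiv:2611.15632, 2026.
3. F. Caron, P. Del Moral, M. Pace, and B.-N. Vo. On the stability and the approximation of branching distribution flows, with applications to nonlinear multiple target filtering. *Stochastic Analysis and Applications*, 29(6):951–997, 2011.
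4. Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *Journal of Mathematical Analysis and Applications*, 395(1):336–354, 2012.
5. N. Champagnat, P.-E. Jabin, and G. Raoul. Convergence to equilibrium in competitive Lotka–Volterra equations. arXiv:1006.5415, 2010.
6. D. E. Clark and J. Bell. Convergence results for the particle PHD filter. *IEEE Transactions on Signal Processing*, 54(7):2652–2661, 2006.
7. G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. Cambridge University Press, 1992.
8. S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
9. A. Hening and D. H. Nguyen. Coexistence and extinction for stochastic Kolmogorov systems. *Annals of Applied Probability*, 28(3):1893–1942, 2018.
10. A. M. Johansen, S. S. Singh, A. Doucet, and B.-N. Vo. Convergence of the SMC implementation of the PHD filter. *Methodology and Computing in Applied Probability*, 8(2):265–291, 2006.
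11. R. P. S. Mahler. Multitarget Bayes filtering via first-order multitarget moments. *IEEE Transactions on Aerospace and Electronic Systems*, 39(4):1152–1178, 2003.
12. M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 64(2):306–322, 2002.
13. L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*, 2017.
14. L. Pillaud-Vivien, J. Reygner, and N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. In *Conference on Learning Theory*, 2022. arXiv:2206.09841.
15. J. Ramirez Osorio. Coexistence and extinction in stochastic Lotka–Volterra systems with Volterra–Lyapunov stable interactions. arXiv:2610.28174, 2026.
16. R. L. Streit. *Poisson Point Processes: Imaging, Tracking, and Sensing*. Springer, 2010.
17. H. Tong, H. Zhang, H. Meng, and X. Wang. A shrinkage probability hypothesis density filter for multitarget tracking. arXiv:1108.5928, 2011.
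18. N. Tsilevich, A. Vershik, and M. Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *Journal of Functional Analysis*, 185(1):274–296, 2001.
19. B.-N. Vo, S. S. Singh, and A. Doucet. Sequential Monte Carlo methods for multi-target filtering with random finite sets. *IEEE Transactions on Aerospace and Electronic Systems*, 41(4):1224–1245, 2005.
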